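\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ecost}{\mathrm{ECost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\mreg}{\mathrm{MReg}}

\title{A Dimension-Free Bounded Regret Strategy for Linear Dynamics with Unknown Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic control of an $n$-dimensional system with $m$ control variables over a fixed time horizon. The drift is known. The matrix $B$ through which the controls act is unknown, with no bound and no prior. We construct a strategy whose expected cost is at most $Cm^2$ times that of an opponent who knows $B$. The constant $C$ is absolute: it does not depend on the dimension $n$, the drift, the starting position or the horizon. The same bound holds for infinite-dimensional systems. We also show that the regret must grow almost linearly in $m$, and we determine, up to a constant factor, the worst-case price of an initial test after which one can play almost optimally.
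\end{abstract}

\section{Introduction}

This paper concerns the price of not knowing what one's controls do. A state $q(t)\in\R^n$ is steered by a control $u(t)\in\R^m$ according to
\begin{equation}\label{eq:sys}
dq(t)=(Aq(t)+Bu(t))\,dt+dW(t),\qquad q(0)=q_0,
\end{equation}
where $W$ is a standard Brownian motion in $\R^n$. We are told the $n\times n$ matrix $A$, the starting position $q_0$ and a time horizon $T$. We are told nothing about the $n\times m$ matrix $B$. It may be huge, tiny or degenerate, and the pair $(A,B)$ need not be stabilizable.

A \emph{strategy} $\sigma$ chooses $u(t)$ from the history of $q$, without reference to $B$ (see Section \ref{sec:strat}). Its expected cost is
\[
\ecost(\sigma,B)=\E\int_0^T\big(|q(t)|^2+|u(t)|^2\big)\,dt.
\]
We call $\int|u|^2$ the \emph{fuel}. Let $\ecost_\opt(B)$ be the least expected cost available to an opponent who knows $B$. The \emph{worst-case regret} of $\sigma$ is
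\[
\mreg^*(\sigma)=\sup_B\frac{\ecost(\sigma,B)}{\ecost_\opt(B)}.
\]
Keeping this ratio small, for a fixed horizon and with no prior, is a problem of \emph{agnostic control}. That theory has been developed for an unknown additive drift \cite{toy,gurevich}, and for scalar systems with $A$ unknown and $B=1$ \cite{bounded,range,almost}.

The closest earlier work is that of Carruth \cite{carruth}, who treats unknown $B$ for $n=m=1$ and $|q_0|\ge1$. He bounds the regret by a constant that is independent of $A$ but depends on $q_0$ and $T$, and he leaves open the case of small $q_0$. (For $A=0$, see the last section of \cite{survey}.) Our main result is that uniformity in $A$ persists in every dimension, with a bound that does not involve the dimension.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. For any $n,m\ge1$, $A\in\R^{n\times n}$, $q_0\in\R^n$ and $T>0$, there is a strategy $\sigma$ such that
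\[
\ecost(\sigma,B)\le C\,m\min\{m,n\}\cdot\ecost_\opt(B)\quad\text{for any }B\in\R^{n\times m}.
\]
\end{thm}

In particular, one constant bounds the regret for all systems with a single control variable, whatever the number of unknown parameters and unstable modes. The case $n=m=1$ settles the question left open in \cite{carruth} and removes the dependence on $T$.

The bound $Cm^2$ follows from a more precise statement: all but a small fraction of the regret can be paid in fuel, during a short initial test. Let $J_0(B)\le\ecost_\opt(B)$ denote the opponent's expected cost when the starting position is $0$.

\begin{thm}\label{thm:test}
There is an absolute constant $C$ with the following property. For any $n,m,A,q_0,T$ and any $\delta\in(0,1]$, there are a strategy and a stopping time $\tau\le\delta T$ such that, for any $B$,
\begin{align}
\E\int_0^\tau|u|^2\,dt&\le C\,\frac{m^2}{\delta}\,J_0(B),\label{eq:fuel}\\
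\E\bigg[\int_0^T|q|^2\,dt+\int_\tau^T|u|^2\,dt\bigg]&\le(1+\delta)\,\ecost_\opt(B).\label{eq:rest}
\end{align}
\end{thm}

We prove Theorem \ref{thm:test} in a setting that allows time-dependent drifts, general quadratic state costs, degenerate noise and infinitely many state variables. For example, an unstable stochastic heat equation on an interval, driven by a point source of unknown location, sign and strength, can be controlled with regret bounded by an absolute constant (Remark \ref{rmk:examples}).

Our last theorem shows that the factor $m^2/\delta$ in \eqref{eq:fuel} is sharp, and that the dependence on $m$ in Theorem \ref{thm:main} cannot be removed.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}[label=\emph{(\Alph*)}]
\item Let $n=1$, $A=0$, $q_0=0$, $T=1$, $m\ge1$ and $0<\delta\le c$. If a strategy and a stopping time $\tau\le\delta$ satisfy \eqref{eq:rest} for every $B$, then
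\[
\sup_B\frac{\E\int_0^\tau|u|^2\,dt}{J_0(B)}\ge c\,\frac{m^2}{\delta}.
\]
\item For any $n\ge1$ and $m\ge2$ there are $A,q_0,T$ for which every strategy satisfies $\mreg^*(\sigma)\ge c\,m/\sqrt{\log m}$.
\end{enumerate}
\end{thm}

For each fixed $n$, Theorem \ref{thm:main} is therefore sharp up to a factor of order $\sqrt{\log m}$. When $n$ is unrestricted, the correct power of $m$ in the regret lies between $1$ and $2$. We do not determine it.

We now describe the ideas behind the strategy. As in \cite{carruth}, we run a sequence of \emph{Testing Epochs}, each applying a large control for a very short time, with geometrically increasing amounts of fuel. Each Epoch returns $B$ plus Gaussian noise. The difficulty is to decide when to stop. For a scalar system it is enough to learn the sign and the order of magnitude of $B$. In higher dimensions, a small change in $B$ can make an unstable mode uncontrollable. Moreover, with the fuel we can afford, the Euclidean error of our estimate may far exceed the norm of $B$.

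We therefore measure errors in a norm that varies from point to point. Let $\kappa(t,B)$ be the opponent's Riccati matrix, so that the opponent plays $u=-B^\top\kappa(t,B)q$, and set
\[
\|\Delta\|_B^2=\int_0^T\tr\big(\Delta^\top\kappa(t,B)\Delta\big)\,dt.
\]
The proof rests on three properties of these norms, none of which involves $n$.
\begin{itemize}
\item A standard Gaussian matrix $g$ satisfies $\E\|g\|_B^2=mJ_0(B)$. Thus $B$ is hard to learn only when the opponent also pays a large cost.
\item The norms $\|\cdot\|_B$ and $\|\cdot\|_{\hat B}$ are comparable whenever $\|\hat B-B\|_B\le1/2$.
\item Playing optimally for a guess $\hat B$ costs at most $\exp(15\|B-\hat B\|_{\hat B}^2)$ times the optimum, however bad the guess. This growth can be integrated against a Gaussian tail, so no recovery procedure is needed for rare events.
\end{itemize}
Each Testing Epoch produces two independent estimates of $B$. We stop when the first predicts a cost that is small compared with the fuel already spent, and the second is close to the first in the first one's norm. From then on we play as if the first estimate were correct. Since $\ecost_\opt(B)$ may be arbitrarily small, there is no first Testing Epoch: the Epochs are indexed by $\Z$ and accumulate at time $0$. The resulting control is unbounded but square integrable, as the definition of a strategy in \cite{carruth} permits.

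Related results in adaptive control mostly concern discrete time and long horizons, with $A$ also unknown. Mania, Tu and Recht \cite{mania} showed that the loss from trusting an estimate is quadratic in its error, and Simchowitz and Foster \cite{naive} sharpened their bound. Those estimates hold for small errors, with constants depending on the system. Lemma \ref{lem:guess} below is a global counterpart for errors in $B$. Perdomo, Simchowitz, Agarwal and Bartlett \cite{perdomo} obtained sublinear additive regret in infinite dimensions and showed that dependence on $m$ is unavoidable. They need an accurate initial estimate, or a stabilizing controller and an alignment condition, and their constants grow with the norms of the system and its Riccati operator. In discrete time, the cost of learning can be exponential in $n$ \cite{blackbox,hard}. Rantzer \cite{rantzer} studies known $A$ and a single unknown input vector in discrete time, with the worst-case gain from disturbances as the criterion. None of these works bounds the ratio to the optimal cost uniformly over all $B$.

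Section \ref{sec:prelim} collects three standard probabilistic facts. Section \ref{sec:strat} sets up the general problem and proves the properties of $\|\cdot\|_B$. We prove Theorem \ref{thm:test} in Sections \ref{sec:conv} and \ref{sec:def}, Theorem \ref{thm:main} in Section \ref{sec:small}, and Theorem \ref{thm:lower} in Section \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants, which may differ between occurrences. All Hilbert spaces are real and separable. We write $|\cdot|$ for their norms, and also for the Hilbert--Schmidt norm of a linear map defined on $\R^m$. For self-adjoint operators, $S\preceq S'$ means that $S'-S$ is positive semidefinite. For It\^o calculus in Hilbert spaces see \cite{dpz}.

\begin{lem}\label{lem:gauss}
If $G$ is a centered Gaussian vector in a Hilbert space and $\E|G|^2\le s$, where $s>0$, then $\E\exp(|G|^2/4s)\le\sqrt2$.
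\end{lem}

\begin{proof}
Diagonalizing the covariance gives $|G|^2/s=\sum_i\lambda_iN_i^2$, with $N_i$ standard normal, $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. By convexity the expectation is at most $\E\exp(N_1^2/4)=\sqrt2$.
\end{proof}

The next two lemmas are used only for the lower bounds. In both, $W$ is a scalar Brownian motion.

\begin{lem}\label{lem:entropy}
Let $W$ be a Brownian motion for a filtration $(\cG_t)$, let $\eta$ be $\cG_0$-measurable, and let $X(t)=W(t)+\int_0^tv\,ds$ with $v$ progressively measurable. For a measurable set $S$, put $p=\prob[(\eta,X)\in S]$ and $p_0=\prob[(\eta,W)\in S]$. Then
\[
p\log(1/p_0)\le\log2+\tfrac12\,\E\int_0^Tv^2\,dt.
\]
\end{lem}

\begin{proof}
The relative entropy of the law of $(\eta,X)$ with respect to that of $(\eta,W)$ is at most $\frac12\E\int v^2$. This is a standard consequence of Girsanov's theorem (see \cite{lehec}), applied conditionally on $\eta$. The same relative entropy is at least $p\log\frac p{p_0}+(1-p)\log\frac{1-p}{1-p_0}\ge p\log\frac1{p_0}-\log2$.
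\end{proof}

\begin{lem}\label{lem:filter}
Let $b\sim N(0,I/m)$ in $\R^m$, a random variable $\eta$, and $W$ be independent. Suppose that $dX=b\cdot u\,dt+dW$, where $u$ is a nonanticipating functional of $(\eta,X)$ and $\int_0^T|u|^2$ is bounded by a constant. Let $\cG_t$ be generated by $\eta$ and $X|_{[0,t]}$. Given $\cG_t$, the vector $b$ is Gaussian with covariance
\[
\Sigma(t)=\Big(mI+\int_0^tuu^\top ds\Big)^{-1}.
\]
Its conditional mean is $\bar b(t)=\int_0^t\Sigma u\,d\bar W$, where $\bar W(t)=X(t)-\int_0^t\bar b\cdot u\,ds$ is a Brownian motion for $(\cG_t)$.
\end{lem}

\begin{proof}
By Girsanov's theorem, the likelihood of $b$ is $\exp(b\cdot\int u\,dX-\frac12\int(b\cdot u)^2)$. Bayes' rule gives a Gaussian posterior with covariance $\Sigma$ and mean $\bar b=\Sigma\int u\,dX$. Differentiating gives $d\bar b=\Sigma u\,d\bar W$. Finally, $\bar W$ is a continuous $(\cG_t)$-martingale with quadratic variation $t$.
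\end{proof}

\section{Agnostic Control Strategies}\label{sec:strat}

It is convenient to regard the whole trajectory of $q$ as one point of a Hilbert space. This removes $A$ from the equations and makes the Riccati equation explicitly solvable.

A \emph{control problem} consists of an integer $m\ge1$, a horizon $T>0$, and the following data.
\begin{itemize}
\item Hilbert spaces $\cX$ and $\cH$, and a point $h\in\cH$.
\item A Brownian motion $W(t)=\sum_iW_i(t)w_i$ in $\cX$. Here the $W_i$ are independent standard scalar Brownian motions and $\sum_i|w_i|^2<\infty$.
\item Uniformly bounded, strongly measurable operators $L(t):\cX\to\cH$, with $\int_0^T\sum_i|L(t)w_i|^2\,dt>0$.
\end{itemize}
After rescaling the norm of $\cX$, we may assume that each $L(t)$ has operator norm at most $1$. The unknown is an arbitrary linear map $B:\R^m\to\cX$. When we apply a control $u$, we observe $X$ and can compute $y$, where
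\begin{equation}\label{eq:Xy}
X(t)=W(t)+\int_0^tBu(s)\,ds,\qquad y(t)=h+\int_0^tL(s)\,dX(s).
\end{equation}
The cost is $|y(T)|^2+\int_0^T|u|^2\,dt$.

We allow a random seed $\eta$ independent of $W$, and let $(\cF_t)$ be the completed filtration generated by $\eta$ and $W$. A control is \emph{admissible} if it is progressively measurable and $\E\int_0^T|u|^2<\infty$. A \emph{strategy} assigns to each $B$, measurably in $B$, an admissible control satisfying
\[
u(t)=\Phi\big(t,\eta,X|_{[0,t]}\big),
\]
where the measurable rule $\Phi$ does not depend on $B$. This is a measurable form of the definition in \cite{carruth}, with coin flips allowed as in \cite{survey}. Among our strategies, only the one in Section \ref{sec:small} uses the seed.

\begin{rmk}\label{rmk:examples}\normalfont
To recover \eqref{eq:sys}, take $\cX=\R^n$, $\cH=L^2([0,T];\R^n)$, and
\[
h(s)=e^{sA}q_0,\qquad (L(t)x)(s)=\one_{s>t}\,e^{(s-t)A}x.
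\]
By Duhamel's formula, $y(T)$ is the trajectory $q(\cdot)$, so the two costs agree. Since $X(t)=q(t)-q_0-\int_0^tAq\,ds$, observing $X$ is equivalent to observing $q$. The same construction handles a bounded time-dependent $A(t)$, any constant noise covariance, and any bounded positive semidefinite running and terminal costs, provided that the noise affects the cost.

For the heat equation, let $A=\partial_x^2+a$ on $(0,1)$ with Dirichlet conditions and any $a\in\R$. Let $q_0\in L^2(0,1)$, and let $dW$ be space-time white noise. Thus $w_k=\sqrt2\sin(\pi kx)$. Take $\cH=L^2([0,T]\times(0,1))$ and $\cX=H^{-1}(0,1)$, with $|\sum_kf_kw_k|^2=\sum_kf_k^2/k^2$. The operators $L(t)$ above are uniformly bounded, because $\int_0^Te^{2s(a-\pi^2k^2)}ds=O(k^{-2})$. The columns of $B$ may be any elements of $H^{-1}(0,1)$, including point masses.
\end{rmk}

We first solve the problem for known $B$; this computation is classical. Put $\beta(t)=L(t)B$ and define
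\begin{gather*}
\Gamma_B(t)=I+\int_t^T\beta(s)\beta(s)^*\,ds,\qquad P_B(t)=\Gamma_B(t)^{-1},\\
V_B(t,y)=\langle y,P_B(t)y\rangle+\int_t^T\sum_i|P_B(s)^{1/2}L(s)w_i|^2\,ds.
\end{gather*}
Note that $\Gamma_B(t)\succeq I$ decreases with $t$, and that $\dot P_B=P_B\beta\beta^*P_B$. By It\^o's formula, the drift of $V_B(t,y(t))$ is $|\beta^*P_By|^2+2\langle\beta^*P_By,u\rangle$. Hence any admissible control, started from $y(t_0)=y_0$, satisfies
\begin{equation}\label{eq:square}
\E\Big[|y(T)|^2+\int_{t_0}^T|u|^2\,dt\Big]=V_B(t_0,y_0)+\E\int_{t_0}^T|u+\beta^*P_By|^2\,dt.
\end{equation}
The optimal strategy $\sigma_\opt(B)$ is therefore the feedback $u=-\beta^*P_By$, and $\ecost_\opt(B)=V_B(0,h)$. We put $J_0(B)=V_B(0,0)$, so that $0<J_0(B)\le\ecost_\opt(B)$.

For a linear map $\Delta:\R^m\to\cX$, define the seminorm
\[
\|\Delta\|_B^2=\int_0^T|P_B(t)^{1/2}L(t)\Delta|^2\,dt.
\]
For \eqref{eq:sys} we have $x^\top\kappa(t,B)x=|P_B(t)^{1/2}L(t)x|^2$, so this is the norm of the Introduction. We call a random map $g:\R^m\to\cX$ \emph{standard Gaussian} if its columns are independent copies of $W(1)$. For such $g$, the definitions give
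\begin{equation}\label{eq:trace}
\E\|g\|_B^2=mJ_0(B).
\end{equation}

\begin{lem}\label{lem:compare}
Let $\rho=\|B'-B\|_B$ and $t\in[0,T]$. Then the following hold.
\begin{enumerate}[label=\emph{(\Alph*)}]
\item $P_B(t)\preceq(1+\rho)^2P_{B'}(t)$. In particular, $V_B\le(1+\rho)^2V_{B'}$.
\item If $\rho\le1/2$, then $P_{B'}(t)\preceq4P_B(t)$. In particular, $J_0(B')\le4J_0(B)$ and $\|\Delta\|_{B'}\le2\|\Delta\|_B$ for every $\Delta$.
\end{enumerate}
\end{lem}

\begin{proof}
For $x\in\cH$, the number $|\Gamma_B(t)^{1/2}x|$ is the norm of the pair $(x,(L(\cdot)B)^*x)$ in $\cH\oplus L^2([t,T];\R^m)$. Put $D(s)=L(s)(B'-B)$. Since $\Gamma_B$ is decreasing,
\[
\int_t^T|D(s)^*x|^2\,ds\le\int_t^T|P_B(s)^{1/2}D(s)|^2\,|\Gamma_B(s)^{1/2}x|^2\,ds\le\rho^2|\Gamma_B(t)^{1/2}x|^2.
\]
The triangle inequality gives
\[
(1-\rho)|\Gamma_B(t)^{1/2}x|\le|\Gamma_{B'}(t)^{1/2}x|\le(1+\rho)|\Gamma_B(t)^{1/2}x|.
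\]
Both parts follow, because inversion reverses the order of positive operators.
\end{proof}

It is important that Part (B) holds for all $\Delta$ at once. We will apply it when $B'$ and $\Delta$ are built from the same noise.

\begin{lem}\label{lem:guess}
Let $B,\hat B$ be arbitrary and put $\rho=\|B-\hat B\|_{\hat B}$. Suppose that the true parameter is $B$ and that we play $\sigma_\opt(\hat B)$ from $y(t_0)=y_0$. Let $K=\E[|y(T)|^2+\int_{t_0}^T|u|^2\,dt]$. Then the following hold.
\begin{enumerate}[label=\emph{(\Alph*)}]
\item $V_B(t_0,y_0)\le K\le2e^{2\rho^2}V_{\hat B}(t_0,y_0)$.
\item $K\le e^{15\rho^2}V_B(t_0,y_0)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\hat\beta,\hat\Gamma,\hat P,\hat V$ for the objects associated with $\hat B$. Put $V_0=V_B(t_0,y_0)$ and $\hat V_0=\hat V(t_0,y_0)$. Let $D=\beta-\hat\beta$ and $r(t)=|\hat P(t)^{1/2}D(t)|$, so that $\int_0^Tr^2=\rho^2$. The control is $u=-\hat\beta^*\hat Py$. It is admissible, since $y$ solves a linear equation with bounded coefficients.

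The first inequality in (A) follows from \eqref{eq:square}. Under the true dynamics, the drift of $\hat V(t,y(t))$ is
\[
-|u|^2+2\langle\hat Py,Du\rangle\le-|u|^2+2r\hat V^{1/2}|u|\le-\tfrac12|u|^2+2r^2\hat V.
\]
Gr\"onwall's inequality gives $\E[|y(T)|^2+\frac12\int_{t_0}^T|u|^2]\le e^{2\rho^2}\hat V_0$. This proves (A).

For (B) we use a duality argument. Since $\frac{d}{dt}\hat P=\hat P\hat\beta\hat\beta^*\hat P$, we have $d(\hat Py)=\hat PDu\,dt+\hat PL\,dW$. Thus $\hat Py=M+N$, where
\[
M(t)=\hat P(t_0)y_0+\int_{t_0}^t\hat PL\,dW,\qquad N(t)=\int_{t_0}^t\hat PDu\,ds.
\]
Let $(y',u')$ be the trajectory and control of $\sigma_\opt(B)$, with the same starting point and noise. In the Hilbert space of square integrable random elements of $\cH\oplus L^2([t_0,T];\R^m)$, consider
\[
z=(y(T),u),\qquad z'=(y'(T),u'),\qquad\zeta=(M(T),-\beta^*M).
\]
We have $y(T)-y'(T)=\int_{t_0}^T\beta(u-u')\,dt$. Since $M$ is a martingale and $u-u'$ is adapted, $\zeta$ is orthogonal to $z-z'$. Therefore
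\begin{equation}\label{eq:gap}
K-V_0=|z|^2-|z'|^2=|z-\zeta|^2-|z'-\zeta|^2\le|z-\zeta|^2.
\end{equation}
Because $\hat P(T)=I$ and $u=-\hat\beta^*(M+N)$,
\[
z-\zeta=(N(T),-\hat\beta^*N)+(0,D^*M).
\]

The first summand equals $\int_{t_0}^T(x_s,-\one_{[s,T]}\hat\beta^*x_s)\,ds$, where $x_s=\hat P(s)D(s)u(s)$. For each outcome, the integrand has norm $|\hat\Gamma(s)^{1/2}x_s|\le r(s)|u(s)|$. By the Cauchy--Schwarz inequality, the first summand has mean square at most $\rho^2K$.

For the second summand, It\^o's isometry and the inequality $\hat\Gamma(t)\preceq\hat\Gamma(s)$ for $s\le t$ give $\E|\hat\Gamma(t)^{1/2}M(t)|^2\le\hat V_0$. Since $|D^*M|\le r|\hat\Gamma^{1/2}M|$, the second summand has mean square at most $\rho^2\hat V_0$.

Combining these bounds with \eqref{eq:gap} and (A), we get
\[
K-V_0\le\rho^2\big(\sqrt2\,e^{\rho^2}+1\big)^2\hat V_0\le6\rho^2e^{2\rho^2}\hat V_0.
\]
Lemma \ref{lem:compare}(A), with base point $\hat B$, gives $\hat V_0\le(1+\rho)^2V_0\le2e^{\rho^2}V_0$. Hence $K\le(1+12\rho^2e^{3\rho^2})V_0\le e^{15\rho^2}V_0$.
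\end{proof}

\section{Conventions for the proof of Theorem \ref{thm:test}}\label{sec:conv}

By Remark \ref{rmk:examples}, Theorem \ref{thm:test} is a special case of the following result.

\begin{thm}\label{thm:general}
For any control problem and any $\delta\in(0,1]$, there are a strategy and a stopping time $\tau\le\delta T$ such that, for any $B$,
\begin{align*}
\E\int_0^\tau|u|^2\,dt&\le C\,\frac{m^2}{\delta}\,J_0(B),\\
\E\Big[|y(T)|^2+\int_\tau^T|u|^2\,dt\Big]&\le(1+\delta)\,\ecost_\opt(B).
\end{align*}
In particular, taking $\delta=1$ gives a strategy with $\mreg^*\le Cm^2$.
\end{thm}

The following conventions are in force in Section \ref{sec:def}.
\begin{itemize}
\item We fix a control problem and $\delta\in(0,1]$.
\item We set $\alpha=c_0\delta$, where $c_0\le1/2000$ is a small absolute constant.
\item We define $\gamma$ by $\gamma^2=m\sum_i|w_i|^2$. Thus $\E|g|^2=\gamma^2$ for standard Gaussian $g$.
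\item We let $\nu_0<0$ be an integer with $2\cdot32^{\nu_0}<\delta T$. It will be taken sufficiently negative depending on $m,\gamma,\delta$, but not on $B$.
\end{itemize}
Constants $c,C$ remain absolute. They do not depend on $c_0$ or $\nu_0$ until these are chosen in Section \ref{sec:together}.

\section{The strategy for arbitrary dimension}\label{sec:def}

The strategy consists of Testing Epochs, indexed by $\nu\in\Z$, followed by a Final Epoch. Testing Epoch $\nu$ occupies an interval $(t_{\nu-1},t_\nu]$ specified below.

\medskip\noindent\underline{Testing Epoch $\nu$}: Divide $(t_{\nu-1},t_\nu]$ into $2m$ intervals of equal length $\ell$. For $1\le j\le m$, set $u=2^\nu\ell^{-1/2}e_j$ on the $j$-th and the $(m+j)$-th of these, where $e_1,\dots,e_m$ is the standard basis of $\R^m$. Divide the increment of $X$ over each interval by $2^\nu\ell^{1/2}$. The first $m$ results are the columns of an estimate $Y_\nu$, and the last $m$ are the columns of an estimate $Y'_\nu$. By \eqref{eq:Xy},
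\begin{equation}\label{eq:Y}
Y_\nu=B+2^{-\nu}g_\nu,\qquad Y'_\nu=B+2^{-\nu}g'_\nu,
\end{equation}
where the columns of $g_\nu,g'_\nu$ are increments of $W$ divided by $\ell^{1/2}$. The Epoch uses $2m4^\nu$ units of fuel, whatever its length.

Let $\cE_\nu$ be the event that
\begin{equation}\label{eq:accept}
mJ_0(Y_\nu)\le\alpha4^\nu\qquad\text{and}\qquad\|Y_\nu-Y'_\nu\|_{Y_\nu}^2\le\alpha.
\end{equation}
If $\cE_\nu$ occurs, we enter the Final Epoch. Otherwise we enter Testing Epoch $\nu+1$.

\medskip\noindent\underline{Final Epoch}: Let $\nu^*$ be the least $\nu$ for which $\cE_\nu$ occurs, and let $\tau=t_{\nu^*}$. From time $\tau$ until time $T$ we play $\sigma_\opt(Y_{\nu^*})$.

\medskip\noindent\underline{The schedule}: If $B$ is huge, testing must end very quickly. We therefore speed up at the first sign that $B$ is large. Let $\mu$ be the least $\nu\le\nu_0$ for which $|Y_\nu|\ge4^{-\nu}$, and let $\mu=\nu_0$ if there is no such $\nu$. We set
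\[
t_\nu=32^\nu\quad\text{for }\nu\le\mu,\qquad t_\nu=(2-2^{\mu-\nu})\,32^\mu\quad\text{for }\nu>\mu.
\]
In particular, $t_\nu<\delta T$ for every $\nu$.

\medskip
We check that this definition makes sense. Fix $B$, and suppose for the moment that we ignore \eqref{eq:accept} and carry out every Testing Epoch. First use the deterministic schedule $t_\nu=32^\nu$ for all $\nu\le\nu_0$. The resulting $g_\nu$ are standard Gaussian, so $\sum_{\nu\le\nu_0}2^\nu|g_\nu|<\infty$ almost surely. Hence $4^\nu|Y_\nu|\to0$ as $\nu\to-\infty$, and $\mu$ is well defined. We keep this control until the stopping time $32^\mu$ and follow the faster schedule afterwards.

Each $t_{\nu-1}$ is then a stopping time, and $t_\nu$ and all earlier estimates are $\cF_{t_{\nu-1}}$-measurable. By the strong Markov property, the maps $g_\nu,g'_\nu$ ($\nu\in\Z$) are independent and standard Gaussian. This defines $\cE_\nu$ for every $\nu$. We show below that $\nu^*$ is almost surely a well-defined integer. The strategy agrees with the control just constructed until the stopping time $\tau$. All of its decisions are functions of the past of $X$; on the null set of paths where they are undefined, we set $u=0$.

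\subsection{Probability estimates for the Testing Epochs}

Define
\[
\rho_\nu=\|B-Y_\nu\|_{Y_\nu},\qquad x_\nu=\frac{\alpha4^\nu}{mJ_0(B)}.
\]
We claim that the following hold for every $\nu\in\Z$.
\begin{enumerate}[label=(P.\Roman*),leftmargin=4em]
\item $\E\big[\one_{\cE_\nu}\exp(\rho_\nu^2/8\alpha)\big]\le2$.
\item $\prob[\cE_\nu]\le4x_\nu$.
\item $\prob[\cE_\nu^c]\le3\exp(-x_\nu/64)$.
\end{enumerate}
They say that an accepted estimate is accurate, that we rarely stop early, and that we rarely stop late.

We first prove (P.I). On $\cE_\nu$, the triangle inequality and the second condition in \eqref{eq:accept} give
\[
\rho_\nu^2\le2\alpha+2\|2^{-\nu}g'_\nu\|_{Y_\nu}^2.
\]
Condition on a value of $Y_\nu$ that satisfies the first condition in \eqref{eq:accept}. Since $g'_\nu$ is independent of $Y_\nu$, \eqref{eq:trace} shows that $\|2^{-\nu}g'_\nu\|_{Y_\nu}^2$ has conditional mean $4^{-\nu}mJ_0(Y_\nu)\le\alpha$. By Lemma \ref{lem:gauss}, the left side of (P.I) is at most $e^{1/4}\sqrt2<2$.

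Next we prove (P.II). Lemma \ref{lem:guess}(A), with $t_0=0$ and $y_0=0$, gives $J_0(B)\le2e^{2\rho_\nu^2}J_0(Y_\nu)$. On $\cE_\nu$ this implies $1\le2x_\nu e^{2\rho_\nu^2}$. Since $2\le1/8\alpha$, (P.II) follows from (P.I).

Finally we prove (P.III). We may assume that $x_\nu\ge4$, since otherwise the right side exceeds $1$. Suppose that
\begin{equation}\label{eq:good}
\|2^{-\nu}g_\nu\|_B^2\le\alpha/16\qquad\text{and}\qquad\|2^{-\nu}g'_\nu\|_B^2\le\alpha/16.
\end{equation}
Then $\|Y_\nu-B\|_B\le1/2$, and Lemma \ref{lem:compare}(B) gives
\[
mJ_0(Y_\nu)\le4mJ_0(B)\le\alpha4^\nu,\qquad\|Y_\nu-Y'_\nu\|_{Y_\nu}\le2\|Y_\nu-Y'_\nu\|_B\le\sqrt\alpha.
\]
Thus \eqref{eq:good} implies $\cE_\nu$. By \eqref{eq:trace}, each left side in \eqref{eq:good} has mean $\alpha/x_\nu$. By Lemma \ref{lem:gauss} and Markov's inequality, each condition in \eqref{eq:good} fails with probability at most $\sqrt2\exp(-x_\nu/64)$. This proves (P.III).

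By (P.II) and the Borel--Cantelli lemma, only finitely many $\cE_\nu$ with $\nu<0$ occur. By (P.III), some $\cE_\nu$ occurs. Hence $\nu^*\in\Z$ almost surely. Since $\{\nu^*=\nu\}\subset\cE_\nu\cap\cE_{\nu-1}^c$,
\[
p_\nu:=\prob[\nu^*=\nu]\le\min\{4x_\nu,\,3e^{-x_\nu/256}\}.
\]
The $x_\nu$ form a geometric progression with ratio $4$, and therefore
\begin{equation}\label{eq:sums}
\sum_{\nu\in\Z}x_\nu^2\,p_\nu\le C,\qquad\sum_{\nu\in\Z}p_\nu^{1/2}\le C.
\end{equation}

\subsection{Performance during the Testing Epochs}

The fuel spent on testing is
\[
F=\int_0^\tau|u|^2\,dt=\frac83\,m4^{\nu^*}=\frac{8m^2J_0(B)}{3\alpha}\,x_{\nu^*}.
\]
By \eqref{eq:sums},
\begin{equation}\label{eq:F}
\|F\|_{L^2}\le Cm^2\alpha^{-1}J_0(B).
\end{equation}

Testing also delays the start of control and displaces the state. To bound these effects uniformly in $B$, define
\begin{gather*}
Z=\sum_{\nu\le\nu_0}2^\nu|g_\nu|,\qquad Z'=\sum_{\nu\le\nu_0}4^{-\nu}\sup_{t\le2\cdot32^\nu}\Big|\int_0^tL\,dW\Big|,\\
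\xi=2^{\nu_0/2}\big(6(1+Z)+Z'\big).
\end{gather*}
Lemma \ref{lem:gauss} gives $\|Z\|_{L^8}\le C\gamma$. Together with Doob's inequality, it also shows that the $\nu$-th term of $Z'$ has $L^8$ norm at most $C\gamma\,4^{-\nu}32^{\nu/2}=C\gamma\,2^{\nu/2}$. Hence
\begin{equation}\label{eq:xi}
\|\xi\|_{L^8}\le C(1+\gamma)\,2^{\nu_0/2}\quad\text{for any }B.
\end{equation}

By the definition of $\mu$ we have $|Y_{\mu-1}|<4^{1-\mu}$. With \eqref{eq:Y}, this gives $|B|\le4^{1-\mu}(1+Z)$. Since $\tau\le2\cdot32^\mu$,
\begin{equation}\label{eq:tauB}
\tau|B|^2\le32\cdot2^\mu(1+Z)^2\le36\cdot2^{\nu_0}(1+Z)^2\le\xi^2.
\end{equation}
Let $k=\min\{\nu^*,\mu\}$. Then $\tau\le2\cdot32^k$, so
\[
\Big|\int_0^\tau L\,dW\Big|\le4^kZ'\le2^{\nu_0}2^{\nu^*}Z'\le2^{\nu_0/2}Z'F^{1/2}.
\]
Also $|\int_0^\tau\beta u\,dt|\le\tau^{1/2}|B|F^{1/2}\le6\cdot2^{\nu_0/2}(1+Z)F^{1/2}$, by \eqref{eq:tauB}. Adding these bounds gives
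\begin{equation}\label{eq:move}
|y(\tau)-h|\le\xi F^{1/2}.
\end{equation}

By \eqref{eq:tauB} we have $\Gamma_B(0)\preceq\Gamma_B(\tau)+\xi^2I\preceq(1+\xi)^2\Gamma_B(\tau)$. Therefore $V_B(\tau,h)\le(1+\xi)^2J$, where we abbreviate $J=\ecost_\opt(B)$. Since $P_B\preceq I$, the function $V_B(\tau,\cdot)^{1/2}$ is $1$-Lipschitz. We conclude from \eqref{eq:move} that
\begin{equation}\label{eq:V}
V_B(\tau,y(\tau))^{1/2}\le J^{1/2}+\xi\big(J^{1/2}+F^{1/2}\big).
\end{equation}

\subsection{Performance during the Final Epoch}

Put $R=\exp(15\rho_{\nu^*}^2)$. The variables $\tau$, $y(\tau)$ and $Y_{\nu^*}$ are $\cF_\tau$-measurable. The strong Markov property and Lemma \ref{lem:guess}(B) give
\begin{equation}\label{eq:final}
\E\Big[|y(T)|^2+\int_\tau^T|u|^2\,dt\Big]\le\E\big[R\cdot V_B(\tau,y(\tau))\big].
\end{equation}
Since $15\le1/(128\alpha)$, we have for any $s\ge0$
\[
e^{15s}-1\le15s\,e^{15s}\le C\alpha\exp(s/64\alpha).
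\]
The Cauchy--Schwarz inequality, (P.I) and \eqref{eq:sums} now give
\[
\E(R-1)^4\le C\alpha^4\sum_\nu\E\big[\one_{\nu^*=\nu}\exp(\rho_\nu^2/16\alpha)\big]\le C\alpha^4\sum_\nu(2p_\nu)^{1/2}\le C\alpha^4.
\]
Thus
\begin{equation}\label{eq:R}
\|R\|_{L^4}\le1+C\alpha.
\end{equation}

\subsection{Putting it all together}\label{sec:together}

We use \eqref{eq:V}, Minkowski's inequality, and H\"older's inequality with exponents $4,4,2$. Then we insert \eqref{eq:F}, \eqref{eq:xi}, \eqref{eq:R} and the bound $J_0(B)\le J$. This gives
\begin{align*}
\big(\E[R\cdot V_B(\tau,y(\tau))]\big)^{1/2}
&\le(J\,\E R)^{1/2}+\|R\|_{L^4}^{1/2}\,\|\xi\|_{L^8}\,\big(2J+2\|F\|_{L^2}\big)^{1/2}\\
&\le\Big(1+C\alpha+Cm\alpha^{-1/2}(1+\gamma)2^{\nu_0/2}\Big)J^{1/2}.
\end{align*}
Choose $c_0$ so that the term $C\alpha$ is at most $\delta/6$. Then choose $\nu_0$ so that the last term in parentheses is at most $\delta/6$. Neither choice depends on $B$. Since $(1+\delta/3)^2\le1+\delta$, \eqref{eq:final} gives the second estimate of Theorem \ref{thm:general}. The first follows from \eqref{eq:F}, and together they show that the control is admissible. This proves Theorems \ref{thm:general} and \ref{thm:test}.

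\section{The strategy for small $n$}\label{sec:small}

We return to \eqref{eq:sys} and complete the proof of Theorem \ref{thm:main}. Put $d=n+1$. If $m\le4d$, then $m^2\le8m\min\{m,n\}$, and Theorem \ref{thm:general} with $\delta=1$ suffices. We therefore assume that $m>4d$. In this case we confine the control to a random subspace.

Let $G$ be an $m\times4d$ matrix with independent standard normal entries, drawn using the seed, and let $\Theta=G/\|G\|_{\mathrm{op}}$. We set $u=\Theta v$, where $v$ is given by the strategy of Theorem \ref{thm:general} for $4d$ control variables and $\delta=1$. The unknown matrix for that strategy is $B\Theta$, and $|u|\le|v|$. Our expected cost is therefore at most
\begin{equation}\label{eq:sketch}
Cd^2\,\E\big[\ecost_\opt(B\Theta)\big].
\end{equation}

Fix an $m\times d$ matrix $U$ with orthonormal columns whose range contains the rows of $B$. Let $s$ be the least singular value of the $d\times4d$ standard Gaussian matrix $U^\top G$, and put $\lambda=s^2/\|G\|_{\mathrm{op}}^2\le1$. For $x\in\cH$, the vector $\beta(t)^*x$ lies in the range of $U$, so $|\Theta^\top\beta(t)^*x|^2\ge\lambda|\beta(t)^*x|^2$. Hence $\Gamma_{B\Theta}\succeq\lambda\Gamma_B$, and
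\[
\ecost_\opt(B\Theta)\le\lambda^{-1}\ecost_\opt(B).
\]

We use two standard estimates for Gaussian matrices \cite[Section 10]{hmt}. The first is $\E\|G\|_{\mathrm{op}}^4\le Cm^2$. The second says that for $d\ge2$ and $p\ge4$, the least singular value $s$ of a $d\times(d+p)$ standard Gaussian matrix satisfies
\[
\prob\Big[s^{-1}\ge\frac{e\sqrt{d+p}}{p+1}\,t\Big]\le t^{-p}\quad\text{for any }t\ge1.
\]
With $p=3d\ge6$, this gives $\E s^{-4}\le Cd^{-2}$. By the Cauchy--Schwarz inequality, $\E\lambda^{-1}\le Cm/d$. Thus \eqref{eq:sketch} is at most $Cmn\cdot\ecost_\opt(B)$, which proves Theorem \ref{thm:main}.

\section{Lower bounds}\label{sec:lower}

In this section we prove Theorem \ref{thm:lower}. We draw $b\sim N(0,I/m)$ and let $B$ have first row $b^\top$ and all other rows zero. Unless $b$ is said to be fixed, probabilities and expectations include the average over $b$. To \emph{truncate} a strategy at level $H$ means to set $u=0$ once the fuel spent reaches $H$. Lemma \ref{lem:filter} applies to truncated strategies.

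Averaging over a Gaussian prior is a familiar device for linear bandits \cite{bandits}. The mechanism behind Part (B) is that fuel much smaller than $m/|b|^2$ cannot be put to use. It also appears in the no-learning threshold of Jia \cite{jia} and in the lower bound of \cite{perdomo}.

\subsection{The fuel needed for testing}

We prove Part (A). Here $q=X$, and for known $b$ we have
\[
\kappa(t,b)=\frac{\tanh((1-t)|b|)}{|b|}\le1-t,\qquad \ecost_\opt(b)=J_0(b)=\int_0^1\kappa\,dt\le\frac12.
\]
Let $K$ be the supremum in Part (A). We may assume that $K<\infty$ and $\delta\le1/8$. For fixed $b$, completing the square as in \eqref{eq:square} gives
\[
\E\int_\delta^1(q^2+|u|^2)\,dt=\kappa(\delta,b)\,\E q(\delta)^2+\int_\delta^1\kappa\,dt+\E\int_\delta^1|u+\kappa qb|^2\,dt.
\]
Since $\tau\le\delta$, \eqref{eq:rest} bounds the left side by $(1+\delta)J_0(b)$. Hence, for every fixed $b$,
\begin{equation}\label{eq:near}
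\E\int_\delta^1|u+\kappa qb|^2\,dt\le2\delta,\qquad\E\int_\delta^1|u|^2\,dt\le1,\qquad\E\int_0^1|u|^2\,dt\le K+1.
\end{equation}
After averaging over $b$, we can pick $t\in[1/4,1/2]$ such that
\[
\E|u(t)+q(t)\psi(b)|^2\le8\delta,\quad\text{where }\psi(b)=\kappa(t,b)\,b.
\]

We use $u(t)$ to estimate $b$. Apply Lemma \ref{lem:entropy} on the interval $[1/8,t]$, with $b$ included in the filtration and $\eta=q(1/8)$. By \eqref{eq:near} we have $\E\int_{1/8}^t(b\cdot u)^2\le\E|b|^2=1$. So for small $\epsilon>0$,
\[
\prob[|q(t)|\le\epsilon]\cdot\log\frac1{C\epsilon}\le\log2+\frac12.
\]
Fix an absolute constant $\epsilon$ that makes this probability at most $1/100$. Put $H=100(K+1)$. By Markov's inequality, with probability at least $96/100$ we have
\begin{equation}\label{eq:four}
|q(t)|>\epsilon,\quad|b|\le10,\quad|u(t)+q(t)\psi(b)|^2\le800\,\delta,\quad\int_0^1|u|^2<H.
\end{equation}
The derivative of $\psi$ is symmetric, with eigenvalues among $\kappa(t,b)$ and $(1-t)\cosh^{-2}((1-t)|b|)$. On the ball of radius $10$ these are at least $c$, so $|\psi(b)-\psi(b')|\ge c|b-b'|$ there. Let $\hat b$ be a measurably chosen minimizer of $|u(t)+q(t)\psi(\cdot)|$ on that ball. Then $\hat b$ is a function of the observations, and \eqref{eq:four} implies $|\hat b-b|^2\le C\delta$. Truncation at level $H$ changes nothing on the event \eqref{eq:four}. Thus, for the truncated strategy,
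\begin{equation}\label{eq:est}
\prob\big[|\hat b-b|^2\le C\delta\big]\ge96/100.
\end{equation}

By Lemma \ref{lem:filter}, given the observations, $b-\hat b$ is Gaussian with covariance $\Sigma(1)$, and
\[
\tr\Sigma(1)\ge\frac{m^2}{\tr(\Sigma(1)^{-1})}\ge\frac{m^2}{m^2+H}.
\]
Every Gaussian vector $G$, centered or not, satisfies $\E|G|^4\le3(\E|G|^2)^2$. By the Paley--Zygmund inequality, $|\hat b-b|^2\ge\frac12m^2/(m^2+H)$ with probability at least $1/12$. Comparing with \eqref{eq:est}, we get $m^2/(m^2+H)\le C\delta$. If $\delta$ is less than a small absolute constant, this gives $K\ge cm^2/\delta$. Part (A) is proved.

\subsection{The dependence of the regret on $m$}

We prove Part (B). Since $\mreg^*\ge1$, we may assume that $m$ is large. Take
\[
A=\operatorname{diag}(1,-n,\dots,-n),\qquad q_0=0,\qquad T=\log m.
\]
The coordinates $q_2,\dots,q_n$ are unaffected by the control and independent of $(b,W_1)$, so we may regard them as part of the seed. Their total expected cost is at most $T/2$. Below, $X$ and $W$ denote first coordinates.

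An opponent who plays $u=-2q_1b/|b|^2$ has $\E q_1(t)^2\le1/2$ for each fixed $b\neq0$. Since $\E|b|^{-2}=m/(m-2)\le2$,
\[
\E[\ecost_\opt(B)]\le\frac T2\big(1+4\,\E|b|^{-2}\big)+\frac T2\le5T.
\]
Let $\sigma$ be a strategy and put $K=\mreg^*(\sigma)$. We may assume that $K\le m$. Put $H=10KT$. With probability at least $1/2$, the cost of $\sigma$ is less than $H$. So after truncating $\sigma$ at level $H$, the event
\[
S=\Big\{\int_0^Tq_1^2\,dt\le H\Big\}
\]
still has probability at least $1/2$. This event is determined by $X$, since $q_1(t)=\int_0^te^{t-s}\,dX(s)$.

If $X$ were a Brownian motion, then $\int_{T-1}^Tq_1\,dt$ would be a centered normal variable with variance at least $e^{2T-4}=cm^2$. On $S$ this integral is at most $H^{1/2}$ in absolute value. The Wiener measure of $S$ is therefore at most $CH^{1/2}/m\le m^{-1/3}$.

By Lemma \ref{lem:filter}, we have $dX=\bar b\cdot u\,dt+d\bar W$ and $d\bar b=\Sigma u\,d\bar W$, with $\Sigma\preceq I/m$. Doob's inequality gives $\E\sup_t|\bar b(t)|^2\le4H/m^2$, and hence $\E\int_0^T(\bar b\cdot u)^2\,dt\le4H^2/m^2$. Lemma \ref{lem:entropy}, applied with the Brownian motion $\bar W$, now gives
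\[
\frac16\log m\le\log2+\frac{2H^2}{m^2}.
\]
Thus $H\ge cm\sqrt{\log m}$, and $K=H/(10\log m)\ge cm/\sqrt{\log m}$. This completes the proof of Theorem \ref{thm:lower}.

\end{document}
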